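# A Sobolev sensitivity result for degenerate quadratic second-order cone programming and its application

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dependence on the data of solutions of quadratic and nonlinear second-order cone programs, without strict complementarity or uniqueness of the multiplier. We assume the Mangasarian–Fromovitz condition and the strong second-order sufficient condition at every multiplier. At a local minimizer of a quadratic cone program, these conditions are necessary and sufficient for a locally unique stationary point to exist under all small perturbations. We prove that, along every nearby curve of data whose velocity has bounded variation, the solution is absolutely continuous and has a square integrable derivative. Almost everywhere, this derivative is determined by a linear system formed with an arbitrary multiplier. The exponent 2 cannot be increased even for $C^\infty$ curves, and the solution may have infinite variation along a curve that is $C^{1,\alpha}$ for every $\alpha<1$. As an application, an SQP-type method with a fixed, sufficiently large matrix, started at the solution and taking one step at each of $N$ samples of such a curve, has root mean square error $O(1/N)$.

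*Keywords:* sensitivity; quadratic second-order cone programming; degeneracy; Sobolev regularity; SQP-type method

*MSC 2020:* 90C31, 90C20, 90C22

## 1. Introduction

We split vectors as $z=(z_{(1)};\bar z)$, with $z_{(1)}$ scalar. For $i=1,\dots,l$, let
$$\mathcal K_i=\{z\in\mathbb R^{m_i}\mid z_{(1)}\ge\|\bar z\|\}$$
be the second-order cone, which is a half-line if $m_i=1$. Consider the nonlinear second-order cone programming (NSOCP) problem
$$\min_{x\in\mathbb R^n} f(x,u)\quad\text{s.t.}\quad h(x,u)=0,\quad g_i(x,u)\in\mathcal K_i,\ i=1,\dots,l. \tag{1.1}$$
Here $u\in\mathbb R^q$ is a parameter, $h$ takes values in $\mathbb R^p$, and all functions are twice continuously differentiable in $(x,u)$. The SQP-type method of Kato and Fukushima [12] obtains its step at $x_k$ from
$$\begin{aligned}\min_d\ \ &\nabla_xf(x_k,u)^\top d+\tfrac12d^\top B_kd\\ \text{s.t.}\ \ &h(x_k,u)+D_xh(x_k,u)d=0,\quad g_i(x_k,u)+D_xg_i(x_k,u)d\in\mathcal K_i .\end{aligned}\tag{1.2}$$
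This is a quadratic second-order cone programming (QSOCP) problem, that is, a problem of the form
$$\min_d\ b^\top d+\tfrac12d^\top Hd\quad\text{s.t.}\quad Cd+c=0,\quad A_id+a_i\in\mathcal K_i, \tag{1.3}$$
with $H$ symmetric and possibly indefinite. In turn, (1.3) is the case of (1.1) in which $u$ is the data $\mathcal D=[b,H,C,c,A,a]$.

Zhao, Fu and Chen [20, Theorem 3.1] proved that a stationary point of (1.3) is a differentiable function of $\mathcal D$ and that its derivative solves a linear system. They assume the Mangasarian–Fromovitz constraint qualification (MFCQ), a unique multiplier, the second-order sufficient condition and strict complementarity. Semidefinite counterparts are given in [8], [9].

Without strict complementarity, nondegeneracy and the strong second-order condition still give a Lipschitz solution. They characterize strong regularity at a local minimizer [2], and strong regularity is equivalent to the Aubin property [5]. Lipschitz estimates under weaker conditions are proved in [6], [11], but these compare a perturbed problem only with the reference problem.

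Less is known when nondegeneracy also fails. For nonlinear programming under the MFCQ and the strong second-order condition at all multipliers, the solution is continuous [13] and Hölder continuous of order $1/2$ [10]. It need not be Lipschitz [16], although it is piecewise smooth under a constant rank condition [15]. For conic problems, the general estimate available under uniform quadratic growth is again Hölder continuity of order $1/2$ ([3, Section 5.1], [14]), and a strongly convex problem can have a solution that moves like $t^{2/3}$ [3, Example 4.54].

Hölder continuity does not imply absolute continuity, so these estimates do not allow one to recover the solution from a formula for its derivative. For (1.3), semialgebraicity gives piecewise analyticity along lines. By itself it provides neither a uniform integrability exponent nor absolute continuity along general $C^2$ curves.

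We show that differentiability survives in the Sobolev sense. Under the MFCQ and the strong second-order condition at every multiplier, the solution satisfies
$$\int_0^T\|\dot x\|^2\,dt\le\kappa\Big(\|\dot u(0)\|+\|\dot u(T)\|+\int_0^T\|\ddot u\|\,dt\Big) \tag{1.4}$$
along all $C^2$ curves $u(t)$ near the reference parameter, with a single constant $\kappa$. Moreover, $\dot x$ is given almost everywhere by the linear system of [20], completed by one tangency condition. The Hölder estimate is a consequence of (1.4) for segments. To our knowledge, (1.4) is new even when all $m_i=1$. We also show that the assumptions cannot be weakened at local minimizers of (1.3), and that the exponent 2 and the order of smoothness of the curve are sharp.

Section 2 collects preliminaries. Section 3 contains the sensitivity result, and Section 4 applies it to the SQP-type method. Section 5 gives final remarks, and the appendix constructs the examples.

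## 2. Notations and preliminaries

The Jordan product is $a\circ b=(a^\top b;\,a_{(1)}\bar b+b_{(1)}\bar a)$. We write $\mathrm{bd}^+(\mathcal K_i)$ for the boundary of $\mathcal K_i$ without the origin, and $R_i=\mathrm{diag}(1,-I_{m_i-1})$. Put
$$g=(h;g_1;\dots;g_l),\qquad \mathcal K=\{0\}^p\times\prod_i\mathcal K_i,\qquad \mathcal K^+=\mathbb R^p\times\prod_i\mathcal K_i .$$
Blocks of such vectors are numbered $0,1,\dots,l$. For $y=(\lambda;\mu_1;\dots;\mu_l)$, let $L(x,y,u)=f(x,u)-y^\top g(x,u)$. We call $x$ a *stationary point* for $u$, with *multiplier* $y$, if
$$\nabla_xL(x,y,u)=0,\qquad s=g(x,u)\in\mathcal K,\qquad y\in\mathcal K^+,\qquad y^\top s=0 .$$

If one of $s_i,\mu_i$ is interior, then the other is zero. If $s_i\in\mathrm{bd}^+(\mathcal K_i)$, then $\mu_i=\vartheta_iR_is_i$ with $\vartheta_i=(\mu_i)_{(1)}/(s_i)_{(1)}$. The sigma term and the second-order matrix are
$$\mathcal H(y)=-\sum_{s_i\in\mathrm{bd}^+(\mathcal K_i)}\vartheta_i\,D_xg_i^\top R_iD_xg_i,\qquad Q(y)=\nabla^2_{xx}L+\mathcal H(y),$$
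evaluated at the stationary point under consideration. The critical cone there is
$$\mathcal C=\{z\mid D_xg\,z\in T_{\mathcal K}(s),\ \nabla_xf^\top z=0\}.$$
The tangent cone $T_{\mathcal K_i}(s_i)$ is $\mathbb R^{m_i}$ at an interior point, $\mathcal K_i$ at the origin, and $\{\zeta\mid s_i^\top R_i\zeta\ge0\}$ on $\mathrm{bd}^+(\mathcal K_i)$.

**Proposition 2.1.** *The following hold in each cone $\mathcal K_i$, where we write $R=R_i$.*

1. *If $\mu,s\in\mathcal K_i$, $\bar\mu\ne0$ and $\omega=\bar\mu/\|\bar\mu\|$, then $\|\bar s+s_{(1)}\omega\|^2\le 2s_{(1)}\,\mu^\top s/\|\bar\mu\|$.*
2. *If $s\in\mathrm{int}(\mathcal K_i)$ and $s\circ\eta=0$, then $\eta=0$.*
3. *If $s\in\mathrm{bd}^+(\mathcal K_i)$, $\mu=\vartheta Rs$ and $s^\top R\zeta=0$, then $\mu\circ\zeta+s\circ\eta=0$ if and only if $\eta\in\vartheta R\zeta+\mathbb R\,Rs$.*

*Proof.* Since $\|\bar s\|\le s_{(1)}$, the left side in (1) is at most $2s_{(1)}(s_{(1)}+\omega^\top\bar s)$. Also $\mu^\top s\ge\|\bar\mu\|(s_{(1)}+\omega^\top\bar s)$. This proves (1).

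For $s_{(1)}>0$, the equation $s\circ a=0$ means that $\bar a=-a_{(1)}\bar s/s_{(1)}$ and $a_{(1)}s^\top Rs=0$. This proves (2), and shows that the solutions form the line $\mathbb R\,Rs$ when $s$ is on the boundary. By the identity $Rs\circ\zeta+s\circ R\zeta=(2s^\top R\zeta;0)$, the equation in (3) reads $s\circ(\eta-\vartheta R\zeta)=0$. ∎

Fix a point $x^*$ that is feasible for $u^*$. Put $s^*=g(x^*,u^*)$, and let $Y^*$ be the set of multipliers at $x^*$. The *MFCQ* holds at $x^*$ if $D_xh$ has full row rank and some $d$ satisfies
$$D_xh\,d=0,\qquad s_i^*+D_xg_i\,d\in\mathrm{int}(\mathcal K_i)\quad(i=1,\dots,l),$$
with derivatives taken at $(x^*,u^*)$. We use the following standard facts.

**Proposition 2.2.** *Let the MFCQ hold at $x^*$.*

1. *Suppose that $(x_k,u_k,s_k)\to(x^*,u^*,s^*)$, $y_k\in\mathcal K^+$, $y_k^\top s_k=0$ and $\nabla_xL(x_k,y_k,u_k)\to0$. Then $\{y_k\}$ is bounded and its cluster points lie in $Y^*$. In particular, $Y^*$ is compact.*
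2. *If $x^*$ is a local minimizer, then $Y^*\ne\emptyset$, and for each $z\in\mathcal C$ some $y\in Y^*$ satisfies $z^\top Q(y)z\ge0$.*
3. *If $x^*$ is a strict local minimizer, then for $u$ near $u^*$ there are stationary local minimizers of (1.1) that tend to $x^*$ as $u\to u^*$.*

*Proof.* If $\{y_k\}$ were unbounded, normalization would give a nonzero $y\in\mathcal K^+$ with $y^\top s^*=0$ and $D_xg^\top y=0$. Then $y^\top(s^*+D_xg\,d)=0$ forces $\mu=0$, and the rank condition forces $\lambda=0$. This contradiction proves (1).

Statement (2) consists of the first- and second-order necessary conditions of [2]; see also [3, Chapter 3].

For (3), Robinson's stability theorem [3, Theorem 2.87] provides feasible points for $u$ that tend to $x^*$. Hence the minimizers over a small closed ball about $x^*$ tend to $x^*$. The MFCQ persists at these points, so they are stationary. ∎

## 3. Sensitivity result for QSOCP and NSOCP

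We work with (1.1); the results for (1.3) follow by taking $u=\mathcal D$. For $y\in Y^*$, let $\mathcal S(y)$ be the subspace of all $z$ for which $\zeta=D_xg(x^*,u^*)z$ satisfies $\zeta_0=0$ and
$$\begin{cases}\zeta_i=0 &\text{if }\mu_i\in\mathrm{int}(\mathcal K_i),\\ \zeta_i\in\mathbb R\,R_i\mu_i&\text{if }\mu_i\in\mathrm{bd}^+(\mathcal K_i),\ s_i^*=0,\\ \mu_i^\top\zeta_i=0&\text{if }\mu_i\in\mathrm{bd}^+(\mathcal K_i),\ s_i^*\ne0 .\end{cases}$$

**Assumptions (A)**

(A1) The point $x^*$ is stationary for $u^*$ and satisfies the MFCQ.

(A2) For every $y\in Y^*$, we have $z^\top Q(y)z>0$ for all $z\in\mathcal S(y)\setminus\{0\}$.

**Remark 3.1.** Condition (A2) is the strong second-order condition of [2], imposed at each multiplier. Under strict complementarity, $\mathcal S(y)=\mathcal C$, so the assumptions of [20, Theorem 3.1] imply (A). Assumptions (A) also hold at the solution of every problem (1.3) with $H$ positive definite, $C$ of full row rank and a Slater point, because $\mathcal H(y)$ is nonnegative on $\mathcal S(y)$.

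For an absolutely continuous curve $u:[0,T]\to\mathbb R^q$, extend $\dot u$ by zero outside $[0,T]$. Let $V(u)$ be the total variation of this extension, minimized over representatives. For a $C^2$ curve, $V(u)$ is the expression in parentheses in (1.4).

Our main result is the following.

**Theorem 3.1.** *Under Assumptions (A), there are open balls $X$ about $x^*$ and $U$ about $u^*$, and constants $\gamma,\kappa>0$, with the following properties.*

1. *For each $u\in U$, problem (1.1) has exactly one stationary point $x(u)$ in $X$. It is a strict local minimizer, and $z^\top Q(y)z\ge2\gamma\|z\|^2$ for every multiplier $y$ and every critical direction $z$ at $x(u)$.*

2. *Let $u_0,\dots,u_N\in U$ and $t_0<\dots<t_N$. Put $v_k=(u_{k+1}-u_k)/(t_{k+1}-t_k)$ for $0\le k<N$, and $v_{-1}=v_N=0$. Then*
$$\sum_{k=0}^{N-1}\frac{\|x(u_{k+1})-x(u_k)\|^2}{t_{k+1}-t_k}\le\kappa\sum_{k=0}^N\|v_k-v_{k-1}\|. \tag{3.1}$$

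3. *If $u:[0,T]\to U$ has $V(u)<\infty$, then $x(t):=x(u(t))$ is absolutely continuous and*
$$\int_0^T\|\dot x(t)\|^2\,dt\le\kappa V(u). \tag{3.2}$$
*Moreover, the map $u\mapsto x(u)$ belongs to the Sobolev space $W^{1,2}(U;\mathbb R^n)$.*

4. *For a curve as in (3), for almost every $t$ and for every multiplier $y$ at $x(t)$, the linear system*
$$\begin{cases}\zeta=D_xg\,z+D_ug\,\dot u,\qquad \zeta_0=0,\\ \nabla^2_{xx}L\,z+\nabla^2_{xu}L\,\dot u=D_xg^\top\eta,\\ \mu_i\circ\zeta_i+s_i\circ\eta_i=0,\qquad i=1,\dots,l,\\ \zeta_i=0\ \text{ if } s_i=0,\qquad s_i^\top R_i\zeta_i=0\ \text{ if } s_i\in\mathrm{bd}^+(\mathcal K_i)\end{cases}\tag{3.3}$$
*in the unknowns $(z,\eta,\zeta)$ is solvable, and each of its solutions has $z=\dot x(t)$. The coefficients are evaluated at $(x(t),y,u(t))$.*

**Remark 3.2.** For (1.3), the first three lines of (3.3) are system (3.4) of [20], with the term in $\Delta b$ included. The fourth line follows from the third under strict complementarity. Taking $N=1$ in (3.1) gives the Hölder estimate $\|x(u_1)-x(u_0)\|^2\le2\kappa\|u_1-u_0\|$.

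The next two theorems show in what sense Theorem 3.1 is optimal.

**Theorem 3.2.** *Let $d^*$ be a local minimizer of (1.3) with data $\mathcal D^*$. Assumptions (A) hold if and only if $d^*$ has a neighborhood that contains exactly one stationary point of (1.3) for all data near $\mathcal D^*$.*

**Theorem 3.3.** *The problem*
$$\min_{x\in\mathbb R^2}\ u_1x_1+\tfrac12\|x\|^2\quad\text{s.t.}\quad x_1\ge0,\quad x_1+u_2x_2-u_3\ge0 \tag{3.4}$$
*satisfies Assumptions (A) at $x^*=0$, $u^*=0$, with a unique multiplier. Every neighborhood of $u^*$ contains*

1. *a $C^\infty$ curve along which $\int_0^1\|\dot x\|^r\,dt=\infty$ for every $r>2$;*
2. *a curve that is $C^{1,\alpha}$ for every $\alpha<1$, along which the solution has infinite variation.*

**Remark 3.3.** Theorem 3.1(1) and Theorem 3.2 carry Kojima's theorem [13] over to second-order cones; the main new content is Theorem 3.1(2)–(4) and its sharpness. Lemma 3.1 below is a uniform form of the quadratic growth of the augmented Lagrangian studied in [11], [17], [19]. Obtaining Sobolev regularity by testing a quadratic growth inequality at neighboring points is an idea from the calculus of variations, in particular from "regularity via duality" [4], [18]. Problem (3.4) is modeled on Robinson's example [16].

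We first prove the growth inequality.

**Lemma 3.1.** *Under Assumptions (A), there are $\gamma,\rho,\delta,M>0$ with the following property. Let $s,\tilde s\in\mathcal K$, $y\in\mathcal K^+$ and $y^\top s=0$. Suppose that the vectors*
$$x-x^*,\quad \tilde x-x^*,\quad u-u^*,\quad s-s^*,\quad \tilde s-s^*,\quad \nabla_xL(x,y,u)$$
*all have norm less than $\delta$. Then $\|y\|\le M$ and*
$$L(\tilde x,y,u)-L(x,y,u)-\nabla_xL(x,y,u)^\top(\tilde x-x)+y^\top\tilde s\ \ge\ \gamma\|\tilde x-x\|^2-\rho\|w\|^2, \tag{3.5}$$
*where $w=(\tilde s-g(\tilde x,u))-(s-g(x,u))$.*

*Proof.* The bound on $y$ follows from Proposition 2.2(1). Suppose that (3.5) fails for $\gamma=\delta=1/k$ and $\rho=k$, for every $k$. We omit the index $k$ from the resulting sequences. Since $y^\top\tilde s\ge0$, we have $e:=\|\tilde x-x\|>0$.

Pass to a subsequence with $y\to y^*\in Y^*$ and $(\tilde x-x)/e\to z$, where $\|z\|=1$. Taylor's formula gives
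$$\tfrac12z^\top\nabla^2_{xx}L(x^*,y^*,u^*)z+\sum_{i=1}^l\frac{\mu_i^\top\tilde s_i}{e^2}+k\frac{\|w\|^2}{e^2}\le o(1). \tag{3.6}$$
Each $\mu_i^\top\tilde s_i$ is nonnegative. Therefore $\mu_i^\top\tilde s_i=O(e^2)$ and $w=o(e)$. It follows that
$$(\tilde s-s)/e\to\zeta:=D_xg(x^*,u^*)z,\qquad \zeta_0=0 .$$

We now examine the blocks. A block with $\mu_i^*=0$ contributes neither to the definition of $\mathcal S(y^*)$ nor to $\mathcal H(y^*)$. If $\mu_i^*$ is interior, then eventually $s_i=0$ and $\|\tilde s_i\|=O(\mu_i^\top\tilde s_i)=O(e^2)$, so $\zeta_i=0$.

Let $\mu_i^*\in\mathrm{bd}^+(\mathcal K_i)$, and put $\omega=\bar\mu_i/\|\bar\mu_i\|$, which tends to $\omega^*=\bar\mu_i^*/\|\bar\mu_i^*\|$. Proposition 2.1(1) applied to $s_i$ gives $\bar s_i+(s_i)_{(1)}\omega=0$. Applied to $\tilde s_i$, it then gives
$$\|\bar\zeta_i+(\zeta_i)_{(1)}\omega^*\|^2\le\frac{2(s_i^*)_{(1)}}{(\mu_i^*)_{(1)}}\,\liminf\frac{\mu_i^\top\tilde s_i}{e^2}. \tag{3.7}$$
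The lower limit is finite. If $s_i^*=0$, the right side vanishes, so $\zeta_i\in\mathbb R\,R_i\mu_i^*$.

If $s_i^*\ne0$, we use $\mu_i^\top(\tilde s_i-s_i)=O(e^2)$ to obtain $\mu_i^{*\top}\zeta_i=0$, that is, $(\zeta_i)_{(1)}=-\omega^{*\top}\bar\zeta_i$. The left side of (3.7) then equals $-\zeta_i^\top R_i\zeta_i$. Hence
$$\liminf\frac{\mu_i^\top\tilde s_i}{e^2}\ge-\tfrac12\vartheta_i^*\,\zeta_i^\top R_i\zeta_i .$$

Thus $z\in\mathcal S(y^*)$, and (3.6) yields $z^\top Q(y^*)z\le0$. This contradicts (A2). ∎

*Proof of Theorem 3.1.* We proceed in four parts.

**Part 1.** *A monotonicity inequality.* Choose $X$ and $U$ so small that $x$, $u$ and $g(x,u)$ meet the bounds of Lemma 3.1 on $X\times U$. Let $x\in X$ be stationary for $u\in U$, with multiplier $y$, and let $\tilde x\in X$ be feasible for $\tilde u\in U$.

Apply (3.5) with $s=g(x,u)$ and $\tilde s=g(\tilde x,\tilde u)$. Then $w=O(\|\tilde u-u\|)$, and the left side equals
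$$f(\tilde x,\tilde u)-f(x,u)-\big[L(\tilde x,y,\tilde u)-L(\tilde x,y,u)\big].$$
Since $\|y\|\le M$, the bracket is, uniformly,
$$\nabla_uL(x,y,u)^\top(\tilde u-u)+O\big(\|\tilde x-x\|\|\tilde u-u\|+\|\tilde u-u\|^2\big).$$
Young's inequality gives a constant $\rho_1$ such that
$$f(\tilde x,\tilde u)-f(x,u)\ge\nabla_uL(x,y,u)^\top(\tilde u-u)+\tfrac\gamma2\|\tilde x-x\|^2-\rho_1\|\tilde u-u\|^2. \tag{3.8}$$

Suppose that $\tilde x$ is also stationary, with multiplier $\tilde y$. Exchange the two points in (3.8) and add. We obtain
$$\gamma\|\tilde x-x\|^2\le(\tilde\pi-\pi)^\top(\tilde u-u), \tag{3.9}$$
where $\pi=\nabla_uL(x,y,u)+2\rho_1(u-u^*)$, and $\tilde\pi$ is defined in the same way from $(\tilde x,\tilde y,\tilde u)$. Choose $\kappa$ so that all these vectors satisfy $\|\pi\|\le\gamma\kappa$. Note that $y$ and $\tilde y$ need not be close to each other.

**Part 2.** *Statement (1).* With $\tilde u=u$, (3.9) gives uniqueness in $X$, and (3.8) shows that a stationary point in $X$ is a strict local minimizer. In particular, this applies to $x^*$. Existence follows from Proposition 2.2(3), after shrinking $U$.

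Let $z$ be critical at $x=x(u)$, let $y$ be a multiplier, and put $\zeta=D_xg\,z$. The numbers $\mu_i^\top\zeta_i$ are nonnegative and sum to $\nabla_xf^\top z=0$, so they all vanish.

For small $\tau>0$, put $\tilde x=x+\tau z$, $\tilde s_0=0$ and $\tilde s_i=s_i+\tau\zeta_i+(\alpha_i;0)$, where $\alpha_i\ge0$ is the least number for which $\tilde s_i\in\mathcal K_i$. Then $\alpha_i=0$ unless $s_i\in\mathrm{bd}^+(\mathcal K_i)$. For those blocks, expanding $\|\bar s_i+\tau\bar\zeta_i\|$ gives $\alpha_i=O(\tau^2)$, and
$$\alpha_i=-\tau^2\,\frac{\zeta_i^\top R_i\zeta_i}{2(s_i)_{(1)}}+O(\tau^3)\qquad\text{if }\mu_i\ne0 .$$
Hence $y^\top\tilde s=\frac12\tau^2z^\top\mathcal H(y)z+O(\tau^3)$ and $w=O(\tau^2)$. Dividing (3.5) by $\tau^2$ and letting $\tau\to0$ gives $z^\top Q(y)z\ge2\gamma\|z\|^2$.

**Part 3.** *Statements (2) and (3).* Choose any multiplier at each $x(u_k)$, and let $\pi_k$ be the corresponding vector. By (3.9) and summation by parts,
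$$\gamma\sum_{k=0}^{N-1}\frac{\|x(u_{k+1})-x(u_k)\|^2}{t_{k+1}-t_k}\le\sum_{k=0}^{N-1}(\pi_{k+1}-\pi_k)^\top v_k=-\sum_{k=0}^N\pi_k^\top(v_k-v_{k-1}).$$
Since $\|\pi_k\|\le\gamma\kappa$, this proves (3.1).

Now let $u_k=u(t_k)$ for a partition of $[0,T]$. Then $v_k=\int_0^1\dot u\big(t_k+\sigma(t_{k+1}-t_k)\big)\,d\sigma$. For fixed $\sigma\in(0,1)$, the arguments increase with $k$. Therefore $\sum_k\|v_k-v_{k-1}\|\le V(u)$, and
$$\sum_{k=0}^{N-1}\frac{\|x(t_{k+1})-x(t_k)\|^2}{t_{k+1}-t_k}\le\kappa V(u). \tag{3.10}$$

By the Cauchy–Schwarz inequality, the increments of $x$ over disjoint intervals of total length $\varepsilon$ have total norm at most $(\kappa V(u)\varepsilon)^{1/2}$. Thus $x$ is absolutely continuous. Its slopes on uniform partitions converge almost everywhere to $\dot x$, so Fatou's lemma turns (3.10) into (3.2).

A unit-speed segment has $V(u)=2$. Hence the continuous map $x(\cdot)$ is absolutely continuous on each segment in $U$ parallel to a coordinate axis, and the squared norm of its derivative has integral at most $2\kappa$ there. By Fubini's theorem, $x(\cdot)\in W^{1,2}(U;\mathbb R^n)$.

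**Part 4.** *Statement (4).* Let $Y(t)$ be the multiplier set at $x(t)$. Call $t$ *exceptional* if it is an isolated point of $\{t'\mid Y(t')\cap\mathcal O\ne\emptyset\}$ for some open ball $\mathcal O$ with rational center and radius. There are only countably many exceptional times.

Fix a nonexceptional $t\in(0,T)$ at which $u$ and $x$ are differentiable, and fix $y\in Y(t)$. There are $t_k\to t$, $t_k\ne t$, and $y_k\in Y(t_k)$ with $y_k\to y$. Let $z=\dot x(t)$, and let $\zeta$ be the derivative at $t$ of $s(\cdot)=g(x(\cdot),u(\cdot))$. Since $s(\cdot)$ stays in $\mathcal K$ on both sides of $t$, we have $\pm\zeta\in T_{\mathcal K}(s)$. This gives the first and fourth lines of (3.3).

Let $\mathcal N$ be the subspace of vectors whose block $0$ is arbitrary and whose block $i$ is

- arbitrary if $s_i=0$;
- a multiple of $R_is_i$ if $s_i\in\mathrm{bd}^+(\mathcal K_i)$;
- zero if $s_i$ is interior.

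Let $\hat\eta$ have blocks $\vartheta_iR_i\zeta_i$ for $s_i\in\mathrm{bd}^+(\mathcal K_i)$, and zero blocks elsewhere. If $s_i$ is interior, then $\mu_{k,i}=\mu_i=0$ for large $k$. If $s_i\in\mathrm{bd}^+(\mathcal K_i)$, then $\mu_{k,i}=\vartheta_{k,i}R_is_i(t_k)$ with $\vartheta_{k,i}\to\vartheta_i$. Consequently,
$$\operatorname{dist}\Big(\frac{y_k-y}{t_k-t},\ \hat\eta+\mathcal N\Big)\to0 .$$

Stationarity at $t$ and at $t_k$ gives
$$D_xg(x(t),u(t))^\top(y_k-y)=\nabla_xL(x(t_k),y_k,u(t_k))-\nabla_xL(x(t),y_k,u(t)).$$
After division by $t_k-t$, the right side tends to $\nabla^2_{xx}L\,z+\nabla^2_{xu}L\,\dot u$. The affine subspace $D_xg^\top(\hat\eta+\mathcal N)$ is closed, so this limit equals $D_xg^\top\eta$ for some $\eta\in\hat\eta+\mathcal N$. This is the second line of (3.3). The third line follows from Proposition 2.1(3) for blocks in $\mathrm{bd}^+(\mathcal K_i)$, and is immediate for the others.

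Finally, let $(z,\eta,\zeta)$ be the difference of two solutions of (3.3). It solves (3.3) with $\dot u=0$, and the first and fourth lines show that $z$ is critical. By the second line and Proposition 2.1(2), (3),
$$z^\top\nabla^2_{xx}L\,z=\eta^\top\zeta=\sum_{s_i\in\mathrm{bd}^+(\mathcal K_i)}\vartheta_i\,\zeta_i^\top R_i\zeta_i=-z^\top\mathcal H(y)z .$$
Thus $z^\top Q(y)z=0$, and statement (1) gives $z=0$. ∎

*Proof of Theorem 3.2.* Sufficiency is Theorem 3.1(1). For necessity, let $X$ be a neighborhood with the stated property.

The constraints remain feasible under all small changes of $c$ and $a$. Varying $c$ shows that $C$ has full row rank, and replacing each $a_i$ by $a_i-(\varepsilon;0)$ produces a Slater point. Hence the MFCQ holds at every feasible point, and (A1) follows.

The minimizer $d^*$ is strict, since otherwise other local minimizers, all of them stationary, would accumulate at it. By Proposition 2.2(3), the unique stationary point in $X$ is a local minimizer for all data near $\mathcal D^*$.

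Suppose that $z^\top Q(y)z\le0$ for some $y\in Y^*$ and some nonzero $z\in\mathcal S(y)$. Write $y$ as a convex combination, with positive weights, of extreme points $y^j$ of $Y^*$. Each $\mu_i^j$ lies in the smallest face of $\mathcal K_i$ containing $\mu_i$, so $\mathcal S(y)\subseteq\mathcal S(y^j)$. Since $Q$ is affine in $y$, we may assume that $y$ itself is extreme.

For small $\varepsilon>0$, perturb the data as follows:

- replace $H$ by $H-\varepsilon I$ and $b$ by $b+\varepsilon d^*$;
- add $(\varepsilon;0)$ to $a_i$ if $\mu_i=0$;
- add $\varepsilon R_i\mu_i$ to $a_i$ if $\mu_i\in\mathrm{bd}^+(\mathcal K_i)$ and $s_i^*=0$.

Then $d^*$ is still stationary with multiplier $y$, so it is still a local minimizer.

Any multiplier $y'$ of the new problem at $d^*$ satisfies the original stationarity equation. It has $\mu_i'=0$ when $\mu_i=0$, and $\mu_i'\in\mathbb R_+\mu_i$ when $\mu_i\in\mathrm{bd}^+(\mathcal K_i)$. Hence $y\pm\sigma(y'-y)\in Y^*$ for small $\sigma>0$, and extremality gives $y'=y$.

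The direction $z$ is critical for the new problem. The new sigma terms vanish at $z$, because $A_iz\in\mathbb R\,R_i\mu_i$ in the blocks concerned and $\mu_i^\top R_i\mu_i=0$. The new second-order form at $z$ is therefore $z^\top Q(y)z-\varepsilon\|z\|^2<0$. This contradicts Proposition 2.2(2). ∎

Theorem 3.3 is proved in the appendix.

## 4. Local analysis of an SQP-type method for NSOCP with moving data

Suppose that the parameter follows a curve $u:[0,T]\to\mathbb R^q$, sampled at $t_k=kT/N$. We take one full SQP step per sample:
$$x_{k+1}=x_k+d_k,\qquad d_k\text{ solves (1.2) with }u=u(t_{k+1})\text{ and }B_k=B. \tag{4.1}$$
Here $B$ is a fixed symmetric positive definite matrix, and we write $\|z\|_B=(z^\top Bz)^{1/2}$.

**Theorem 4.1.** *Under Assumptions (A), there is $\beta>0$ with the following property. For each $B\succeq\beta I$, there are neighborhoods $X_B$ of $x^*$ and $U_B$ of $u^*$, and a constant $\kappa_B$, such that, for every curve in $U_B$ with $V(u)<\infty$, every $N$ and every $x_0\in X_B$, iteration (4.1) is well defined and*
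$$\sum_{k=1}^N\|x_k-x(t_k)\|^2\le\kappa_B\Big(\|x_0-x(0)\|^2+\frac{T\,V(u)}N\Big).$$
*In particular, if $x_0=x(0)$, the root mean square error is $O(1/N)$.*

**Remark 4.1.** Tracking methods are commonly analyzed under strong regularity, as in [7]. Under Assumptions (A), the Hölder estimate would give a root mean square error of only $O(N^{-1/2})$. Theorem 4.1 restores the order that a Lipschitz solution would give for (4.1). For fixed data, linear convergence of such steps in degenerate nonlinear programming goes back to Anitescu [1].

We need a contraction estimate that is uniform in the parameter.

**Lemma 4.1.** *Under Assumptions (A), there is $\beta>0$ such that, for each $B\succeq\beta I$ and all $(x,u)$ sufficiently close to $(x^*,u^*)$, subproblem (1.2) at $x$ with matrix $B$ has a unique solution $d$, and*
$$\|x+d-x(u)\|_B\le\theta\|x-x(u)\|_B,\qquad\theta=(1+2\gamma/\|B\|)^{-1/2}<1 .$$

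*Proof.* Fix a positive definite $B$. At $(x^*,u^*)$, the subproblem is strongly convex, satisfies the MFCQ and has the solution $0$. Apply Proposition 2.2(3) with the data of the subproblem as parameter. For nearby $(x,u)$, we obtain a unique solution $d$, with a multiplier $y^+$, and $d\to0$ as $(x,u)\to(x^*,u^*)$. Put
$$x^+=x+d,\quad s^+=g(x,u)+D_xg(x,u)d,\quad v=\nabla_xL(x^+,y^+,u),\quad w=s^+-g(x^+,u).$$

We have $\nabla_xL(x,y^+,u)=-Bd$. On a neighborhood depending on $B$, Lemma 3.1 therefore gives $\|y^+\|\le M$. Consequently,
$$\|v+Bd\|\le\kappa_1\|d\|,\qquad\|w\|\le\kappa_1\|d\|^2,$$
with $\kappa_1$ independent of $B$. Shrink the neighborhood so that $\|d\|\le1$ and Lemma 3.1 also applies at $(x^+,y^+,s^+)$.

Let $\hat x=x(u)$ have multiplier $\hat y$, and put $e=\|x^+-\hat x\|$. Using (3.5) once at $\hat x$ and once at $x^+$ gives
$$\begin{aligned}f(x^+,u)-f(\hat x,u)+\hat y^\top w&\ge\gamma e^2-\rho\|w\|^2,\\ f(\hat x,u)-f(x^+,u)-(y^+)^\top w+v^\top(x^+-\hat x)&\ge\gamma e^2-\rho\|w\|^2 .\end{aligned}$$
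Add these inequalities and use Young's inequality. With $\kappa_2>0$ independent of $B$, we get
$$\gamma e^2\le-d^\top B(x^+-\hat x)+\kappa_2\|d\|^2=\tfrac12\big(\|x-\hat x\|_B^2-\|x^+-\hat x\|_B^2-\|d\|_B^2\big)+\kappa_2\|d\|^2 .$$
If $B\succeq\beta I$ with $\beta=2\kappa_2$, it follows that $\|x^+-\hat x\|_B^2+2\gamma e^2\le\|x-\hat x\|_B^2$. This proves the lemma. ∎

*Proof of Theorem 4.1.* Let Lemma 4.1 apply for $\|x-x^*\|_B\le r_0$ and $u\in U'\subseteq U$. Put $\varepsilon=(1-\theta)r_0/3$ and $X_B=\{x\mid\|x-x^*\|_B\le\varepsilon\}$. Choose $U_B\subseteq U'$ so that $x(u)\in X_B$ for $u\in U_B$.

Write $e_k=\|x_k-x(t_k)\|_B$ and $\Delta_k=\|x(t_{k+1})-x(t_k)\|_B$. Then $e_0\le2\varepsilon$ and $\Delta_k\le2\varepsilon$. If $e_k\le2\varepsilon/(1-\theta)$, then $\|x_k-x^*\|_B\le r_0$, so the next step is defined and
$$e_{k+1}\le\theta(e_k+\Delta_k)\le\frac{2\varepsilon}{1-\theta}.$$
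By induction, this holds for all $k$. Minkowski's inequality now gives
$$\Big(\sum_{k=1}^Ne_k^2\Big)^{1/2}\le\frac\theta{1-\theta}\Big(e_0+\Big(\sum_{k=0}^{N-1}\Delta_k^2\Big)^{1/2}\Big).$$
By (3.10), $\sum_k\Delta_k^2\le\|B\|\,\kappa\,TV(u)/N$, and the theorem follows. ∎

## 5. Final remarks

Theorems 3.1 and 3.2 show that, whenever the stationary point near a local minimizer of a QSOCP is a single-valued function of the data, that function is Sobolev differentiable. Along curves whose velocity has bounded variation, it can be recovered by integrating the solution of (3.3).

Under its stronger assumptions, [20] gives differentiability everywhere, and also for the multiplier. Neither conclusion holds under Assumptions (A). In (3.4), the solution has $x_1=\max\{0,u_3\}$ when $u_1=u_2=0$. When $u_1>0$ and $u_2=0$, the multiplier jumps as $u_3$ crosses zero. For this reason, the unknown $\eta$ in (3.3) is only an auxiliary variable.

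## 6. Appendix: the proof of Theorem 3.3

At $u=0$, the multipliers of (3.4) satisfy $\mu_1+\mu_2=0$ and $\mu\ge0$, so $\mu=0$. The MFCQ holds with $d=(1;0)$, and $Q=I$. Thus Assumptions (A) hold.

If $u_1,u_2>0$ and $0\le u_3\le u_1u_2^2$, the optimality conditions are satisfied by
$$x=(0;\,u_3/u_2),\qquad\mu_2=u_3/u_2^2,\qquad\mu_1=u_1-\mu_2 . \tag{6.1}$$
By strong convexity, this $x$ is the solution.

Let $\chi$ be a $C^\infty$ function supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Put
$$t_k=2^{-k},\qquad T_k=2^{-k-2},\qquad \sigma_k=2^{-k^2},\qquad\varepsilon_k=2^{-k^3},$$
and define
$$u(t)=\sum_{k\ge k_0}\chi\Big(\frac{t-t_k}{T_k}\Big)\big(\sigma_k;\ \varepsilon_k;\ \varphi_k(t)\big),\qquad t\in[0,1],$$
with $\varphi_k$ chosen below. The terms have disjoint supports. For both choices, the curve lies in any prescribed neighborhood of $0$ if $k_0\ge2$ is large enough. Let $J_k$ be the interval $|t-t_k|\le T_k/2$, on which the cutoff equals $1$.

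(1) Take $\varphi_k(t)=\sigma_k(t-t_k)$. Since $\sigma_k$ and $\varepsilon_k$ decay faster than every power of $T_k$, the series converges in every $C^j$ norm. On $[t_k,t_k+\varepsilon_k^2]\subset J_k$, formula (6.1) gives $\dot x_2=\sigma_k/\varepsilon_k$. Hence, for every $r>2$,
$$\int_0^1\|\dot x\|^r\,dt\ge\sigma_k^r\varepsilon_k^{2-r}=2^{(r-2)k^3-rk^2}\to\infty .$$

(2) Take $\varphi_k(t)=\sigma_k\varepsilon_k^2\sin^2(t/\ell_k)$, where $\ell_k=\sigma_k^2\varepsilon_k\le T_k$. The first two components of $u$ are $C^\infty$, as before. The third component of the $k$th term has $C^{1,\alpha}$ norm
$$O\big(\sigma_k\varepsilon_k^2\ell_k^{-1-\alpha}\big)=O\big(2^{(1+2\alpha)k^2-(1-\alpha)k^3}\big),$$
which is summable for every $\alpha<1$. On $J_k$, formula (6.1) gives $x_2=\sigma_k\varepsilon_k\sin^2(t/\ell_k)$. The variation of $x_2$ on $J_k$ is at least
$$2\sigma_k\varepsilon_k\Big(\frac{T_k}{\pi\ell_k}-1\Big)=\frac{2T_k}{\pi\sigma_k}-2\sigma_k\varepsilon_k\to\infty .$$
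This completes the proof. ∎
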